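# Hidden Convex–Concave Games Take Quasi-Polynomially Many Gradients to Solve

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent convergence proofs for policy gradient in zero-sum games rest on *hidden convexity*: each player's loss becomes convex after a smooth change of variables. The resulting guarantees are polynomial in $1/\epsilon$. A convex–concave game in dimension $d$, by contrast, can be solved with $\mathsf{poly}(d,\log\frac1\epsilon)$ gradients. We determine how much of this gap is real when the change of variables is unknown. For $2^{-\mathsf{poly}(d)}\le\epsilon\le d^{-C}$, the number of gradients needed to find an $\epsilon$-Nash equilibrium is
$$d^{\,\Theta(\log\Lambda)},\qquad \Lambda\approx\frac{\log(1/\epsilon)}{\log d}.$$
When $\Lambda\to\infty$ and $\log\frac1\epsilon=d^{o(1)}$, the exponent is $(1+o(1))\log_2\Lambda$. The upper bound is deterministic, needs no strong convexity, and allows each player's change of variables to depend arbitrarily on the opponent. The lower bound holds for randomized algorithms, for a single player, and for a change of variables that is close to the identity. At $\epsilon=2^{-d}$ the complexity is $d^{\Theta(\log d)}$, so no polynomial method for hidden convexity exists in this model.

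## 1 Introduction

The value of a sequential game is not convex in the policies. It is, however, linear in the sequence-form strategies of an extensive-form game (EFG), and linear in the occupancy measures of a Markov game. Kalogiannis and Farina (2025) used the first fact to prove that regularized policy gradient reaches an $\epsilon$-Nash equilibrium of a zero-sum EFG in $\mathsf{poly}(1/\epsilon)$ iterations. Kalogiannis et al. (2025) used the second for convex Markov games. These results suggest that a smooth change of variables is a harmless form of nonconvexity.

Convexity offers more than a $\mathsf{poly}(1/\epsilon)$ rate. Cutting-plane methods solve every convex–concave game at a cost polynomial in the dimension and in the number of digits of accuracy (Nemirovski and Yudin, 1983; Nemirovski et al., 2010). This is the sense in which convex problems are solvable in polynomial time. We ask whether this property survives.

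> *Can a hidden convex–concave game be solved with a number of gradients that is polynomial in the dimension and in $\log(1/\epsilon)$? If not, how many are needed?* (★)

Two obstacles stand in the way of the existing tools.

**Regularization does not give high accuracy.** Gradient methods converge linearly under hidden *strong* convexity. A regularizer that perturbs payoffs by at most $\epsilon$ has strength about $\epsilon$, so the condition number is about $1/\epsilon$. Building such a regularizer also uses the change of variables.

**Cuts are curved.** A gradient rules out a half-space in the hidden coordinates. In the visible coordinates, its boundary is a surface whose shape the algorithm does not know. Near-optimal points can fill a thin, bent valley, and a flat cut can remove the solution.

### 1.1 Contributions

The answer to the first part of (★) is no, and we give matching bounds for the second. We prove the following.

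- A deterministic algorithm finds an $\epsilon$-Nash equilibrium with $\kappa^4\,(d\log\frac{\kappa d}{\epsilon})^{O(\log\log(\kappa d/\epsilon))}$ gradients, where $\kappa$ bounds the curvature of the hidden maps (Theorem 3.1). For a fixed game this is $\epsilon^{-o(1)}$.
- Every randomized algorithm needs a superpolynomial number of queries, even with access to derivatives of all orders (Theorem 3.2).
- The two bounds agree up to a constant factor in the exponent. Over a wide range of accuracies the constant agrees too (Corollary 3.3).

### 1.2 Overview of Techniques

Both bounds come from one fact. Over a distance $D$, a map of curvature $\kappa$ is predictable up to an error of about $\kappa D^2$, and no better.

**Deep cuts from small games.** In a region of diameter $D$, a flat cut is safe if it has depth at least about $\kappa D^2$. We show that solving the game inside a ball of radius $s$ yields a cut of depth about $s$. A game of diameter $D$ therefore reduces to about $d$ games of diameter $\kappa D^2$, up to logarithms. After about $\log\log\frac1\epsilon$ squarings, the region is so small that a gradient step gives a safe cut.

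**Nested valleys.** The hard function has $K$ blocks of $d/K$ variables. The optimal value of each block is a random smooth function of the earlier blocks. This function changes unpredictably over a distance $h$ and has amplitude below $h^2$, so its curvature is small. A block is invisible until the next one is solved. It then reveals one coordinate at a time, and moving on to another coordinate unsolves the next block. The costs multiply to $(d/K)^K$, and the scales square from one block to the next.

### 1.3 Comparison to Related Work

To our knowledge, all earlier guarantees for unknown maps, without strong convexity, are polynomial in $1/\epsilon$. Table 1 lists the closest ones. Hidden games were studied by Vlatakis-Gkaragkounis et al. (2021), and Sakos et al. (2023) precondition with the Jacobian of the map, which our algorithm never sees. Barakat et al. (2026) study online learning with hidden convex losses.

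| | Problem | Dependence on $\epsilon$ |
|---|---|---|
| Nemirovski et al. (2010) | convex–concave games | $\log(1/\epsilon)$ |
| Fatkhullin et al. (2024) | hidden convex minimization | $\tilde O(1/\epsilon)$ |
| Tyurin et al. (2026) | the same, locally near-affine map | $\tilde O(1/\sqrt\epsilon)$ |
| Kalogiannis et al. (2025) | convex Markov games | $\mathsf{poly}(1/\epsilon)$ |
| Kalogiannis and Farina (2025) | EFGs | $\mathsf{poly}(1/\epsilon)$ |
| This paper | smooth hidden convex–concave games | $(d\log\frac1\epsilon)^{O(\log\log(1/\epsilon))}$ |

Table 1: Iteration bounds. The four middle rows also allow stochastic gradients, which we do not treat.

We use several known ideas. Optimization over small balls is the oracle of Carmon et al. (2020). Our innermost cut is the extragradient hyperplane of Solodov and Svaiter (1999), and Anagnostides et al. (2025) combined extragradient steps with the ellipsoid method. The inequality in Lemma A.1 is an instance of invexity (Hanson, 1981).

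Our hard function combines the $\ell_\infty$ instances of Nemirovski and Yudin (1983) with a chain of curved valleys, like those of Nesterov's Chebyshev–Rosenbrock function (Jarre, 2013). That function is hard for descent methods and has a badly conditioned map. Ours is hard for all methods and has a well-conditioned map. Criscitiello et al. (2023) ask a question related to (★) for geodesic convexity, where the geometry is known to the algorithm.

## 2 Preliminaries

Norms are Euclidean or operator norms unless marked otherwise. We write $B(q,s)$ for a closed ball and $N_W(z)$ for the normal cone of a convex set $W$ at $z$. The letter $C$ denotes absolute constants.

### 2.1 Hidden Convex–Concave Games

Feasible sets are compact and convex. We work inside their affine hulls, so they have nonempty interior.

**Definition 1** (Hidden convexity). *A function $g:\mathcal X\to\mathbb R$ is $\kappa$-hidden convex if there is a differentiable map $c$ from $\mathcal X$ into a Euclidean space such that:*

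1. *$c(\mathcal X)$ is convex, and $g=H\circ c$ for a convex function $H$;*
2. *$\|c(x)-c(x')\|\ge\|x-x'\|$ for all $x,x'\in\mathcal X$;*
3. *the Jacobian of $c$ is $\kappa$-Lipschitz.*

**Definition 2** (The class $\mathcal G(d,\kappa)$). *Let $d\ge2$ and $\kappa\ge1$. The game $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$ belongs to $\mathcal G(d,\kappa)$ if:*

- *$\mathcal X$ and $\mathcal Y$ have diameter at most $1$, and their dimensions sum to $d$;*
- *$\nabla f$ is $1$-Lipschitz and has norm at most $1$;*
- *$f(\cdot,y)$ and $-f(x,\cdot)$ are $\kappa$-hidden convex for every $y$ and every $x$.*

The hidden map may be different for each strategy of the opponent. Taking $\mathcal Y$ to be a point gives minimization.

The unit constants are a normalization. Suppose the diameters are at most $D$, the gradient is bounded by $G$ and is $L$-Lipschitz, and the maps have $\ell_c$-Lipschitz Jacobians and $\mu_c^{-1}$-Lipschitz inverses. Rescaling then gives $\kappa=\max\{1,\ell_cD/\mu_c\}$ and divides $\epsilon$ by $\max\{GD,LD^2\}$.

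### 2.2 Equilibria and Oracles

**Definition 3** ($\epsilon$-NE). *A pair $(\hat x,\hat y)$ is an $\epsilon$-Nash equilibrium if $\max_yf(\hat x,y)-\min_xf(x,\hat y)\le\epsilon$.*

An algorithm knows $\mathcal X,\mathcal Y,\kappa$ and $\epsilon\in(0,1]$. It queries $f$ at feasible points and has no other access to the hidden maps. The upper bound uses only exact gradients. The lower bound allows any *local* oracle, meaning one that gives the same answer for functions that agree near the query. Throughout,
$$\ell:=\ln(\kappa d/\epsilon),\qquad \Lambda:=\ell/\ln d .$$

## 3 Main Results

### 3.1 A Quasi-Polynomial Algorithm

**Theorem 3.1** (Proved in Appendices A–C). *A deterministic algorithm finds an $\epsilon$-NE of every game in $\mathcal G(d,\kappa)$ using at most*
$$\kappa^4\,(Cd\ell)^{\log_2\Lambda+9}$$
*gradient evaluations.*

The algorithm uses the parameters
$$r=\frac1{24\kappa d},\qquad \rho=\frac{\epsilon r}4,\qquad \lambda=\frac{\rho^3}{16},\qquad J=\Big\lceil\frac{16\kappa}r\ln\frac1\lambda\Big\rceil. \tag{1}$$
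For $a\in\mathcal X$ and $b\in\mathcal Y$, let $\mathcal X_a=\mathcal X\cap B(a,r)$ and $\mathcal Y_b=\mathcal Y\cap B(b,r)$. The *local game* at $(a,b)$ is
$$\min_{x\in\mathcal X_a}\max_{y\in\mathcal Y_b}\ f(x,y)+\frac\rho2\|x-a\|^2-\frac\lambda2\|y-b\|^2. \tag{2}$$
Appendix B solves it by recursive cuts. The main loop moves the two centers on different timescales.

> Choose any $a\in\mathcal X$ and $b\in\mathcal Y$. Repeat $J$ times:
> 1. Repeat $J$ times: compute an approximate solution $(\hat x,\hat y)$ of the local game at $(a,b)$, and set $b\leftarrow\hat y$.
> 2. Set $a\leftarrow\hat x$.
>
> Output $a$ as the first player's strategy.

A second run, with the roles exchanged, gives the second player's strategy.

**Remark 1.** Between gradients, the algorithm computes centroids of known convex sets and projections onto such sets. The centroids can be replaced by ellipsoid updates, which changes $d$ to $d^2$ in the base of the bound.

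### 3.2 No Polynomial Algorithm Exists

**Theorem 3.2** (Proved in Appendix D). *Let $K\ge1$ and $d\ge2K$ be integers, and let $\epsilon\le d^{-CK2^K}$. Suppose that a randomized algorithm with a local oracle finds an $\epsilon$-NE of every game in $\mathcal G(d,1)$ with probability at least $2/3$. Then it makes at least*
$$\lfloor d/K\rfloor^K-1$$
*queries in the worst case. This holds even if $\mathcal Y$ is a point, $\mathcal X$ is a ball, and the hidden map is $C^\infty$ and within $1/4$ of the identity, together with its first two derivatives.*

**Remark 2.** The hard function comes from a two-move EFG. Player 2 picks an index and a sign. Player 1 sees only the index $i$ and answers $\pm1$ with mean $c_i(x)$. Player 1 then pays the product of the two signs, times a weight that depends on $i$. Up to scaling, the hard function is the value of the $\ell_2$-regularized best response to $x$. The theorem therefore covers methods that see only this value and its policy gradient, as in exploitability descent (Lockhart et al., 2019). It does not cover methods that also see the vector $c(x)$.

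### 3.3 The Complexity of Hidden Convexity

Let $Q(d,\epsilon)$ be the worst-case number of gradients needed to find an $\epsilon$-NE in $\mathcal G(d,1)$. The next statement holds for both deterministic and randomized algorithms.

**Corollary 3.3.** *Let $d\to\infty$.*

1. *If $\log\frac1\epsilon\le d^{O(1)}$ and $\Lambda$ exceeds a sufficiently large constant, then $Q(d,\epsilon)=d^{\Theta(\log\Lambda)}$. In particular, $Q(d,2^{-d})=d^{\Theta(\log d)}$.*
2. *If $\log\frac1\epsilon=d^{o(1)}$ and $\Lambda\to\infty$, then $Q(d,\epsilon)=d^{(1+o(1))\log_2\Lambda}$.*

*Proof.* The base $Cd\ell$ in Theorem 3.1 is $d^{O(1)}$ in the first case and $d^{1+o(1)}$ in the second. In Theorem 3.2, take the largest $K$ with $CK2^K\le\Lambda-1$. Then $K=\log_2\Lambda-\log_2\log_2\Lambda-O(1)$. In both cases $K=O(\log d)$, so $\lfloor d/K\rfloor=d^{1-o(1)}$. ∎

### 3.4 Sequential Games

The exploration scheme of Kalogiannis and Farina (2025) works as follows. With probability $\gamma\le1/2$, a player commits to one of their sequences, drawn uniformly. Everywhere off that sequence, the player follows their policy.

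**Proposition 3.4** (Proved in Appendix E). *After rescaling, the following zero-sum games belong to $\mathcal G(d,\kappa)$ under direct policy parametrization.*

1. *Perfect-recall EFGs with at most $n$ sequences per player, played with exploration rate $\gamma$. Here $\kappa=\mathsf{poly}(n)/\gamma$.*
2. *Discounted Markov games and smooth convex Markov games whose initial distribution has full support. Here $\kappa$ is polynomial in the numbers of states and actions, the effective horizon, and the inverse of the smallest initial probability.*

Theorem 3.1 thus solves all of these games from policy gradients alone. It continues to apply if the policies are produced from convex parameter sets by unknown bi-Lipschitz bijections with Lipschitz Jacobians.

## 4 Discussion

### 4.1 Markov and Extensive-Form Games

A sequence-form strategy depends on one player's policy, whereas an occupancy measure depends on both. Kalogiannis and Farina (2025) point to this as a structural advantage of EFGs. For general hidden convex losses with unknown maps, the distinction does not change the complexity in Corollary 3.3. The upper bound permits arbitrary dependence on the opponent, and the lower bound uses none.

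The lower bound concerns unknown maps. A tabular EFG with a known tree can still be solved by linear programming. Also, the first part of Proposition 3.4 concerns the game with exploration. Taking $\gamma$ of order $\epsilon$ would bring back a polynomial dependence on $1/\epsilon$ through $\kappa$.

### 4.2 Conclusion

Smooth hidden convex–concave games can be solved with far fewer than $\mathsf{poly}(1/\epsilon)$ gradients at high accuracy, but they are superpolynomially harder than convex–concave games. Each doubling of the number of correct digits multiplies the cost by about $d$. For convex–concave games it multiplies the cost by two.

**Future directions.** Remark 3 shows that bounding any fixed number of derivatives of the map does not restore a polynomial bound. We do not know whether analytic maps do. We have not optimized the factor $\kappa^4$. The complexity of coarse correlated equilibria in general-sum games with unknown maps is also left open.

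## References

- Anagnostides, Farina, Sandholm and Zhang (2025). A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv preprint.
- Barakat, Kontogiannis, Pollatos, Panageas and Varvitsiotis (2026). Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373.
- Carmon, Jambulapati, Jiang, Jin, Lee, Sidford and Tian (2020). Acceleration with a ball optimization oracle. *NeurIPS*.
- Criscitiello, Martínez-Rubio and Boumal (2023). Open problem: Polynomial linearly-convergent method for g-convex optimization? *COLT*.
- Fatkhullin, He and Hu (2024). Stochastic optimization under hidden convexity. arXiv:2401.00108.
- Grünbaum (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*
- Hanson (1981). On sufficiency of the Kuhn–Tucker conditions. *J. Math. Anal. Appl.*
- Hartman and Stampacchia (1966). On some non-linear elliptic differential-functional equations. *Acta Math.*
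- Jarre (2013). On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.*
- Kalogiannis and Farina (2025). Policy gradient methods converge globally in imperfect-information extensive-form games. *NeurIPS*.
- Kalogiannis, Vlatakis-Gkaragkounis, Gemp and Piliouras (2025). Solving zero-sum convex Markov games. arXiv:2506.16120.
- Lockhart, Lanctot, Pérolat, Lespiau, Morrill, Timbers and Tuyls (2019). Computing approximate equilibria in sequential adversarial games by exploitability descent. arXiv:1903.05614.
- Nemirovski, Onn and Rothblum (2010). Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*
- Nemirovski and Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Polyak (2001). Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Anal.*
- Sakos, Vlatakis-Gkaragkounis, Mertikopoulos and Piliouras (2023). Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. *NeurIPS*.
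- Solodov and Svaiter (1999). A hybrid projection–proximal point algorithm. *J. Convex Anal.*
- Tyurin, Pham, Khrulkov and Oseledets (2026). LongTails: Automated research in optimization. arXiv:2611.13872.
- Vlatakis-Gkaragkounis, Flokas and Piliouras (2021). Solving min-max optimization with hidden structure via gradient descent ascent. *NeurIPS*.

# Appendix

We use three standard facts.

- **(F1)** If $W$ is compact and convex and $F$ is continuous on $W$, then some $z\in W$ satisfies $-F(z)\in N_W(z)$ (Hartman and Stampacchia, 1966).
- **(F2)** If $W$ is convex and $q\in W$, then $N_{W\cap B(q,s)}=N_W+N_{B(q,s)}$ for every $s>0$.
- **(F3)** A half-space whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960).

## A Hidden Segments

The upper bound uses hidden convexity only through the next lemma.

**Lemma A.1.** *Let $g$ be differentiable and $\kappa$-hidden convex on $\mathcal X$, and let $x,w\in\mathcal X$. There is a vector $\xi$ such that*
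$$\|\xi-(w-x)\|\le\tfrac\kappa2\|w-x\|^2,\qquad \langle\nabla g(x),\xi\rangle\le g(w)-g(x),$$
*and $\langle n,\xi\rangle\le0$ for every $n\in N_{\mathcal X}(x)$.*

*Proof.* Let $\mathbf J$ be the Jacobian of $c$ at $x$. Definition 1(2) gives $\|\mathbf Jv\|\ge\|v\|$ for all $v$, first at interior points and then everywhere by continuity. Hence the pseudoinverse satisfies $\mathbf J^\dagger\mathbf J=I$ and $\|\mathbf J^\dagger\|\le1$.

Set $\xi=\mathbf J^\dagger(c(w)-c(x))$. The first claim follows from the Taylor bound
$$\|c(w)-c(x)-\mathbf J(w-x)\|\le\tfrac\kappa2\|w-x\|^2.$$
Let $x_t=c^{-1}((1-t)c(x)+tc(w))\in\mathcal X$. Then $\|x_t-x\|=O(t)$, so
$$t(c(w)-c(x))=\mathbf J(x_t-x)+O(t^2).$$
Applying $\mathbf J^\dagger$ gives $x_t=x+t\xi+O(t^2)$. The other two claims follow by differentiating the inequalities $g(x_t)\le(1-t)g(x)+tg(w)$ and $\langle n,x_t-x\rangle\le0$ at $t=0$. ∎

In particular, for every $v\in\nabla g(x)+N_{\mathcal X}(x)$ and every $w\in\mathcal X$,
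$$g(w)\ge g(x)+\langle v,w-x\rangle-\tfrac\kappa2\|v\|\,\|w-x\|^2. \tag{3}$$

The same vector $\xi$ also points into every small ball that contains both endpoints.

**Lemma A.2.** *Let $\kappa s\le1$ and $z,w\in B(q,s)$. If $\|\xi-(w-z)\|\le\frac\kappa2\|w-z\|^2$, then $\langle n,\xi\rangle\le0$ for every $n\in N_{B(q,s)}(z)$.*

*Proof.* It suffices to treat $\|z-q\|=s$ and $n=z-q$. From $\|w-q\|\le s$ we get $\langle z-q,w-z\rangle\le-\frac12\|w-z\|^2$. Hence $\langle z-q,\xi\rangle\le\frac12(\kappa s-1)\|w-z\|^2\le0$. ∎

## B Solving a Local Game

Fix $(a,b)$. The gradient operator of the local game (2) is
$$F(x,y)=\big(\nabla_xf(x,y)+\rho(x-a),\ -\nabla_yf(x,y)+\lambda(y-b)\big).$$
It is $2$-Lipschitz.

We define *admissible* sets recursively. The set $\mathcal X_a\times\mathcal Y_b$ is admissible. If $W$ is admissible, $q\in W$ and $0<s\le1/\kappa$, then $W\cap B(q,s)$ is admissible.

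### B.1 Cuts

**Lemma B.1.** *Every admissible set $W$ contains a unique point $z_W$ with $-F(z_W)\in N_W(z_W)$. For all $z\in W$ and $v\in F(z)+N_W(z)$,*
$$\langle v,z-z_W\rangle\ge\tfrac12\big(\lambda-\kappa\|v\|\big)\|z-z_W\|^2. \tag{4}$$

*Proof.* Let $z=(x,y)$ and $w=(x',y')$ lie in $W$. Apply Lemma A.1 to $f(\cdot,y)$ from $x$ to $x'$, and to $-f(x,\cdot)$ from $y$ to $y'$. Concatenate the two vectors into $\xi(z,w)$. Then
$$\|\xi(z,w)-(w-z)\|\le\tfrac\kappa2\|w-z\|^2. \tag{5}$$
Apply Lemma A.2 to each player's component for the balls $B(a,r)$ and $B(b,r)$, and to the whole vector for the other balls. Together with (F2), this gives
$$\langle n,\xi(z,w)\rangle\le0\quad\text{for all }n\in N_W(z). \tag{6}$$

Consider the sum $\langle F(z),\xi(z,w)\rangle+\langle F(w),\xi(w,z)\rangle$. The gradients of $f$ contribute at most
$$[f(x',y)-f(x,y')]+[f(x,y')-f(x',y)]=0.$$
The first regularizer contributes at most $-\rho(1-\kappa r)\|x-x'\|^2$. The second contributes at most $-\lambda(1-\kappa r)\|y-y'\|^2$. Since $\rho\ge\lambda$ and $\kappa r\le\frac12$,
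$$\langle F(z),\xi(z,w)\rangle+\langle F(w),\xi(w,z)\rangle\le-\tfrac\lambda2\|z-w\|^2.$$

Take $w=z_W$, which exists by (F1). By (6), the second inner product is nonnegative, and the first is at least $\langle v,\xi(z,z_W)\rangle$. Now (5) gives (4). Taking $v=0$ in (4) gives uniqueness. ∎

**Lemma B.2** (A small game gives a cut). *Let $W$ be admissible, $q\in W$ and $0<s\le1/\kappa$. Put $p=z_{W\cap B(q,s)}$. If $\|p-q\|<s$, then $p=z_W$. In all cases,*
$$\langle p-q,z_W-q\rangle\ge\|p-q\|^2-\tfrac\kappa2\,s\operatorname{diam}(W)^2.$$

*Proof.* By (F2), $-F(p)=n+\nu(p-q)$ with $n\in N_W(p)$ and $\nu\ge0$, where $\nu=0$ unless $\|p-q\|=s$. If $\nu=0$, then $p=z_W$ and both claims hold.

Otherwise, apply (4) with $z=p$ and $v=-\nu(p-q)$. Drop the term in $\lambda$ and divide by $\nu$. This gives
$$\langle p-q,z_W-p\rangle\ge-\tfrac\kappa2s\|p-z_W\|^2.$$
Adding $\|p-q\|^2$ to both sides finishes the proof. ∎

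The next lemma is the classical center-of-gravity method, arranged so that all queries are feasible.

**Lemma B.3.** *Let $W\subset\mathbb R^d$ be compact and convex with diameter at most $D$. Let $z^\star\in W$ and $0<\theta\le D$. Suppose that a procedure, given $q\in W$, either stops or returns a unit vector $n$ with $\langle n,z^\star-q\rangle\ge\theta$. Then it can be made to stop within $1+3d\ln(4D/\theta)$ calls.*

*Proof.* Start with a ball $P$ of radius $2D$ centered in $W$. Let $\bar q$ be the centroid of $P$, and let $q=\operatorname{Proj}_W(\bar q)$.

- If $\|q-\bar q\|\ge\theta/2$, set $n=(q-\bar q)/\|q-\bar q\|$.
- Otherwise, call the procedure at $q$ to obtain $n$, unless it stops.

In both cases $\langle n,z^\star-\bar q\rangle\ge\theta/2$. Replace $P$ by $P\cap\{w:\langle n,w-\bar q\rangle\ge0\}$ and repeat.

The body $P$ always contains $B(z^\star,\theta/2)$. By (F3), the number $t$ of cuts therefore satisfies $(1-1/e)^t\ge(\theta/4D)^d$. ∎

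### B.2 The Recursion

Let $K$ be the least positive integer with $d^{-2^K}\le\lambda/2$, and set
$$D_k=\frac{d^{-2^k}}{8\kappa}\quad(0\le k\le K),\qquad \delta=\frac{D_K^2}{64}.$$
Then $D_{k+1}=8\kappa D_k^2$ and $\operatorname{diam}(\mathcal X_a\times\mathcal Y_b)\le3r=D_0$. Also $\delta\le\rho/2$. Minimality of $K$ gives $d^{2^K}\le(2/\lambda)^2$, so $\ln(1/\delta)=O(\ell)$.

**Proposition B.4.** *Let $0\le k\le K$, and let $W$ be admissible with diameter at most $D_k$. A point of $W$ within distance $\delta$ of $z_W$ can be found with $(Cd\ell)^{K-k+1}$ gradients.*

*Proof.* We use downward induction on $k$. In each case we supply the procedure required by Lemma B.3, with $z^\star=z_W$.

**The case $k=K$.** Given $q\in W$, use two gradients to compute
$$p=\operatorname{Proj}_W\big(q-\tfrac14F(q)\big),\qquad v=4(q-p)+F(p)-F(q).$$
Then $v\in F(p)+N_W(p)$. Since $F$ is $2$-Lipschitz,
$$\|v\|\le6\|q-p\|,\qquad \langle v,q-p\rangle\ge2\|q-p\|^2\ge\|v\|^2/18.$$
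We have $\kappa\|v\|\le6\kappa D_K\le\lambda/2$, so (4) gives
$$\langle v,p-z_W\rangle\ge\tfrac\lambda4\|p-z_W\|^2.$$
If $\|v\|\le\lambda\delta/4$, then $\|p-z_W\|\le\delta$, and we stop and output $p$. Otherwise we return $n=-v/\|v\|$, for which
$$\langle n,z_W-q\rangle\ge\|v\|/18\ge\lambda\delta/72.$$
Lemma B.3 makes $O(d\ell)$ calls.

**The case $k<K$.** Put $s=D_{k+1}/2=4\kappa D_k^2$, and note that $\delta\le s^2/16$. Given $q\in W$, the induction hypothesis provides $\hat p\in W\cap B(q,s)$ within $\delta$ of $p=z_{W\cap B(q,s)}$.

If $\|\hat p-q\|<s-\delta$, then $p=z_W$ by Lemma B.2, and we stop and output $\hat p$.

Otherwise $\|p-q\|\ge s-2\delta\ge\frac78s$. Lemma B.2 then gives
$$\langle\hat p-q,z_W-q\rangle\ge\tfrac{49}{64}s^2-\tfrac18s^2-\delta D_k\ge\tfrac12s^2.$$
Since $\|\hat p-q\|\le s$, the vector $n=(\hat p-q)/\|\hat p-q\|$ satisfies $\langle n,z_W-q\rangle\ge s/2$. We return it. Lemma B.3 makes $O(d\ell)$ recursive calls. ∎

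## C From Local Games to an Equilibrium

One lemma handles both loops of the algorithm.

**Lemma C.1.** *Let $g$ be differentiable and $\kappa$-hidden convex on $\mathcal X$, and let $\mu>0$. Let $p$ be a stationary point of $g+\frac\mu2\|\cdot-a\|^2$ on $\mathcal X_a$. Let $\Phi\ge g$ be continuous with $\Phi(p)=g(p)$, and write $E=\Phi-\min_{\mathcal X}\Phi$. Then for every $p'\in\mathcal X$ with $\|p'-a\|\le r/2$,*
$$E(p)\le\max\Big\{\mu,\ \frac{E(p')}{1+r/(8\kappa)}\Big\}.$$

*Proof.* By (F2), the set $\nabla g(p)+N_{\mathcal X}(p)$ contains a vector $v=-\mu'(p-a)$ with $\mu'\ge\mu$. Moreover, $\mu'=\mu$ unless $\|p-a\|=r$. Since $\operatorname{diam}\mathcal X\le1$, inequality (3) gives
$$E(p)\le g(p)-\min g\le2\kappa\|v\|.$$
If $\|p-a\|<r$, this is at most $2\kappa r\mu\le\mu$.

If $\|p-a\|=r$, then $\langle v,p'-p\rangle\ge\|v\|r/2$ and $\frac\kappa2\|p'-p\|^2\le\frac98\kappa r^2\le r/4$. By (3),
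$$E(p')-E(p)\ge g(p')-g(p)\ge\frac r4\|v\|\ge\frac r{8\kappa}E(p).\qquad∎$$

The choice of $J$ in (1) ensures that
$$(1+r/(8\kappa))^{-J}\le\lambda. \tag{7}$$

**Proof of Theorem 3.1.** Solve each local game to distance $\delta$ using Proposition B.4. Write $f_a(x,y)=f(x,y)+\frac\rho2\|x-a\|^2$.

*Quadratic growth.* Suppose that $\bar x$ is stationary for $f_a(\cdot,y)$ on $\mathcal X_a$, and let $x\in\mathcal X_a$. Take $\xi$ from Lemma A.1, applied to $f(\cdot,y)$ from $\bar x$ to $x$. Lemma A.2 and (F2) give
$$0\le\langle\nabla_xf_a(\bar x,y),\xi\rangle\le f_a(x,y)-f_a(\bar x,y)-\tfrac\rho2(1-\kappa r)\|x-\bar x\|^2.$$
Therefore
$$f_a(x,y)\ge f_a(\bar x,y)+\tfrac\rho4\|x-\bar x\|^2. \tag{8}$$

*The inner loop.* Fix $a$, and put $\Psi(y)=\min_{x\in\mathcal X_a}f_a(x,y)$. Let $b_j$ be the $j$th center. Let $(x_j,y_j)$ be the exact solution of the local game at $(a,b_j)$, and set $y_0=b_1$. Then $\|y_{j-1}-b_j\|\le\delta\le r/2$.

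We have $-\Psi\ge-f_a(x_j,\cdot)$, with equality at $y_j$ by (8). So Lemma C.1 applies on $\mathcal Y$ with $\mu=\lambda$, $p=y_j$ and $p'=y_{j-1}$. The initial error is at most $1$, because $\Psi$ is $1$-Lipschitz. By (7),
$$\Psi(y_J)\ge\max_{\mathcal Y}\Psi-\lambda.$$

By (F1), the game $f_a$ has a stationary point $(p_a,q_a)$ on $\mathcal X_a\times\mathcal Y$. By (3), $q_a$ maximizes $f(p_a,\cdot)$. By (8), $p_a$ minimizes $f_a(\cdot,q_a)$ on $\mathcal X_a$. Hence
$$\Psi(y_J)+\tfrac\rho4\|p_a-x_J\|^2\le f_a(p_a,y_J)\le f_a(p_a,q_a)=\Psi(q_a)\le\Psi(y_J)+\lambda.$$
So $\|p_a-x_J\|\le\rho/2$. The next center $\hat x_J$ is therefore within $\rho$ of $p_a$.

*The outer loop.* Let $\Phi(x)=\max_yf(x,y)$, and let $a_1,\dots,a_{J+1}$ be the successive centers. We have $\Phi\ge f(\cdot,q_{a_i})$, with equality at $p_{a_i}$. Also $\|p_{a_{i-1}}-a_i\|\le\rho\le r/2$ for $i\ge2$.

Apply Lemma C.1 with $\mu=\rho$, $p=p_{a_i}$ and $p'=p_{a_{i-1}}$, taking $p'=a_1$ when $i=1$. The function $\Phi$ is $1$-Lipschitz, so (7) gives $\Phi(p_{a_J})\le\min\Phi+\rho$. It follows that
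$$\Phi(a_{J+1})\le\min\Phi+2\rho\le\min_x\max_yf+\epsilon/2.$$

The symmetric run returns $\hat y$ with $\min_xf(x,\hat y)\ge\max_y\min_xf-\epsilon/2$. By (F1) and (3), $f$ has a saddle point, so the two values coincide. Thus $(a_{J+1},\hat y)$ is an $\epsilon$-NE.

*The count.* The two runs solve $2J^2=O(\kappa^4d^2\ell^2)$ local games. Each costs $(Cd\ell)^{K+1}$ gradients. Finally, $2/\lambda\le2^{25}(\kappa d/\epsilon)^3$, so $2^{K-1}\le25+3\Lambda\le28\Lambda$. Hence $K\le\log_2\Lambda+6$. ∎

## D The Lower Bound

Let $m=\lfloor d/K\rfloor\ge2$ and $T=m^K-1$. Consider an algorithm that makes at most $T-1$ queries. Treat its output as one more query, and pad the list to $x_1,\dots,x_T$. We construct a random instance on which it fails with probability at least $9/10$.

### D.1 The Instance

Let $\mathcal X=B(0,\frac12)\subset\mathbb R^d$. Split the first $Km$ coordinates into blocks $x^1,\dots,x^K\in\mathbb R^m$. The hidden map fixes any remaining coordinates, and the objective ignores them. Write $x^{<k}=(x^1,\dots,x^{k-1})$.

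Let $\eta=1/(C_0d^5T^2)$ for a large absolute constant $C_0$. Define mesh sizes $h_k$, amplitudes $R_k$ and tolerances $\Delta_k$ by
$$h_1=1,\qquad R_k=\eta h_k^2,\qquad \Delta_k=\eta R_k,\qquad h_{k+1}=\eta\Delta_k.$$
Solving the recursion gives $\Delta_k=\eta^{3\cdot2^k-4}$. Define also
$$w_k=\prod_{l=k+1}^K\Delta_l,\qquad \sigma=\prod_{l=1}^K\Delta_l.$$
Then $\sigma\ge\eta^{6\cdot2^K}$, and $\sigma\le w_k\Delta_k$ for every $k$, with equality for $k=1$.

**The hidden map.** Fix a smooth $1$-periodic function $\omega:\mathbb R\to[0,1]$ that vanishes near the integers and equals $1$ at distance at least $1/(4d)$ from them. It can be chosen with $|\omega'|\le Cd$ and $|\omega''|\le Cd^2$.

For each level $k$ we use $d$ shifted grids, indexed by $j\in\{0,\dots,d-1\}$. The *cell* and the *weight* of a point $x$ are
$$G_{k,j}(x)=\Big\lfloor\frac{x^{<k}}{h_k}-\frac jd\Big\rfloor,\qquad \theta_{k,j}(x)=\prod_l\omega\Big(\frac{(x^{<k})_l}{h_k}-\frac jd\Big).$$
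The shift and the floor act coordinatewise. For $k=1$, each grid has one cell and the weight is $1$.

Each coordinate of $x^{<k}$ gives a factor below $1$ for at most one $j$, and $x^{<k}$ has fewer than $d$ coordinates. Therefore
$$\text{for every $x$ and $k$, some $j$ has }\theta_{k,j}(x)=1. \tag{9}$$

A *label* is a tuple $\alpha=(k,i,j,G)$, where $i\le m$ and $G$ is a cell of grid $j$ at level $k$. For each label, draw $S_\alpha$ independently and uniformly from $[-R_k,R_k]$. Define
$$\varphi^k_i(x)=\sum_j\theta_{k,j}(x)\,S_{(k,i,j,G_{k,j}(x))},\qquad c(x)=x-\varphi(x).$$
We write $u=c(x)$. The block $u^k$ depends only on $x^1,\dots,x^k$.

**The objective.** Let $\mathbf Au$ be the list of the $2Km$ numbers $\pm w_ku^k_i$. Define
$$H(u)=\max_{y\ge0,\ \sum_ly_l=1}\Big\{\langle y,\mathbf Au\rangle-\frac\sigma2\|y\|^2\Big\},\qquad f=\frac\sigma4\,H\circ c.$$
The function $H$ is convex. With $M(u)=\max_{k,i}w_k|u^k_i|$, we have $M-\sigma/2\le H\le M$.

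**Lemma D.1.** *For every outcome of the random draws, $f$ belongs to $\mathcal G(d,1)$.*

*Proof.* The weights vanish near cell boundaries, so $\varphi$ is smooth on $\mathbb R^d$. Every partial derivative of $\varphi^k_i$ of order at most two is bounded by $Cd^3R_k/h_k^2=Cd^3\eta$. For large $C_0$, it follows that
$$\|\varphi\|,\ \|D\varphi\|,\ \|D^2\varphi\|\le\tfrac14.$$
So $c$ is a diffeomorphism of $\mathbb R^d$, and it changes distances by factors in $[\frac34,\frac54]$.

The convexity of $c(\mathcal X)$ is an instance of the principle of Polyak (2001), and we verify it directly. Let $\psi=c^{-1}$. On the unit ball we have $\|\psi\|\le\frac54$. We also have
$$D^2\psi[v,v]=-D\psi\,D^2c[D\psi\,v,D\psi\,v].$$
The second derivative of $\frac12\|\psi\|^2$ along $v$ is therefore at least
$$\big(1-\tfrac54\cdot\tfrac43\cdot\tfrac14\big)\|D\psi\,v\|^2\ge0.$$
The set $c(\mathcal X)$ lies in the unit ball and is a sublevel set of this convex function, so it is convex. Hence the map $\frac43c$ satisfies Definition 1 with $\kappa=1$.

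The maximizer in the definition of $H$ is the projection of $\mathbf Au/\sigma$ onto the simplex. So $\|\nabla H\|\le1$, and $\nabla H$ is $(2/\sigma)$-Lipschitz. It follows that $\|\nabla f\|\le1$, and that $\nabla f$ has Lipschitz constant at most
$$\frac\sigma4\Big(\frac{25}{16}\cdot\frac2\sigma+\frac14\Big)\le1.\qquad∎$$

Say that $x$ *solves level $k$* if $\|u^k\|_\infty\le\Delta_k$. By convention, every point solves level $K+1$.

The point $c^{-1}(0)$ has norm at most $\frac14$, so $\min f\le0$. If $x$ does not solve level $1$, then $M(u)>\sigma$. Hence
$$x\text{ does not solve level }1\quad\Longrightarrow\quad f(x)-\min f>\sigma^2/8. \tag{10}$$

### D.2 Unseen Coordinates Cannot Be Guessed

Call the pair $(k,i)$ *active* at $x$ if $w_k|u^k_i|\ge M(u)-\sigma$.

The maximizer in $H$ has entries $((\mathbf Au)_l-\tau)_+/\sigma$ for some threshold $\tau$. These entries are at most $1$, so $\tau\ge M(u)-\sigma$. Consequently, if $(k,i)$ is inactive at $x$, deleting its two entries from $\mathbf Au$ leaves $f$ unchanged in a neighborhood of $x$.

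For a label $\alpha=(k,i,j,G)$, we use the following terms.

- A query $x$ *touches* $\alpha$ if $G_{k,j}(x)=G$.
- The label $\alpha$ is *central* at $x$ if $x$ touches it and $\theta_{k,j}(x)=1$.
- A query $x$ *exposes* $\alpha$ if it touches $\alpha$ and $(k,i)$ is active at $x$.

Let $M_{-k,i}(u)$ be the maximum defining $M(u)$ with the pair $(k,i)$ omitted. Let $\mathcal B_\alpha$ be the event that, at some query, $\alpha$ is central, no earlier query has exposed $\alpha$, and
$$|u^k_i|\le\Delta_k\qquad\text{or}\qquad\big|\,w_k|u^k_i|-M_{-k,i}(u)\,\big|\le w_k\Delta_k. \tag{11}$$

**Lemma D.2.** *With probability at least $9/10$, none of the events $\mathcal B_\alpha$ occurs.*

*Proof.* Fix $\alpha=(k,i,j,G)$. Define a *blind run* of the algorithm, with the same internal randomness, as follows. A query that touches $\alpha$ is answered with the two entries of $(k,i)$ deleted. Every other query is answered truthfully.

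No answer in the blind run depends on $S_\alpha$. The blind and true runs make the same queries up to and including the first one that exposes $\alpha$. In particular, the blind run touches $\alpha$ if and only if the true run does. Also, the query that witnesses $\mathcal B_\alpha$ is a query of the blind run.

Condition on all randomness except $S_\alpha$. This fixes the blind run. At each of its queries where $\alpha$ is central, $M_{-k,i}(u)$ is a constant and $u^k_i$ is a constant minus $S_\alpha$. So (11) confines $S_\alpha$ to a set of length at most $6\Delta_k$, which has probability at most $3\eta$. Therefore
$$\Pr[\mathcal B_\alpha]\le3\eta T\cdot\Pr[\text{the true run touches }\alpha].$$
Each query touches at most $d^2$ labels. Summing over $\alpha$ gives at most $3\eta T^2d^2\le1/10$. ∎

### D.3 Counting Queries

For $1\le k\le K+1$, join the indices $t$ and $t'$ whenever $\|x_t^{<k}-x_{t'}^{<k}\|_\infty\le h_k$. Call the connected components *$k$-clusters*. They have the following properties.

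- There is exactly one $1$-cluster.
- Every $(k+1)$-cluster lies inside a $k$-cluster.
- Two queries that touch the same label of level $k$ lie in the same $k$-cluster.

Call a $k$-cluster *solved* if one of its queries solves level $k$.

**Lemma D.3.** *Suppose that no event $\mathcal B_\alpha$ occurs, and let $k\le K$. Then every solved $k$-cluster contains at least $m$ solved $(k+1)$-clusters.*

*Proof.* Let $\mathcal Q$ be a solved $k$-cluster, and fix $i\le m$. Take a query in $\mathcal Q$ that solves level $k$. By (9), some label $\alpha$ for the pair $(k,i)$ is central there. The first condition in (11) holds and $\mathcal B_\alpha$ does not occur, so an earlier query exposed $\alpha$. That query lies in $\mathcal Q$. We may therefore define $t_i$ as the first index in $\mathcal Q$ at which $(k,i)$ is active.

Now take a label for $(k,i)$ that is central at $x_{t_i}$. No earlier query exposed it, because such a query would lie in $\mathcal Q$ and would have $(k,i)$ active. Hence (11) fails at $x_{t_i}$. Since $(k,i)$ is active there and $\sigma\le w_k\Delta_k$, we conclude that
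$$w_k|u^k_i|>M_{-k,i}(u)+w_k\Delta_k\qquad\text{at }x_{t_i}. \tag{12}$$

We draw two consequences. First, $x_{t_i}$ solves level $k+1$. For $k=K$ this is our convention. For $k<K$, inequality (12) and $|u^k_i|\le1$ give
$$w_{k+1}\|u^{k+1}\|_\infty<w_k=w_{k+1}\Delta_{k+1}.$$

Second, if $i\ne i'$, then $t_i$ and $t_{i'}$ lie in different $(k+1)$-clusters. Suppose that they lie in the same one. The first $k$ blocks of the two queries are then within distance $\sqrt d\,Th_{k+1}$. So the two values of $u^k$ are within distance
$$\tfrac54\sqrt d\,T\eta\,\Delta_k<\Delta_k.$$
But by (12), the quantity $|u^k_i|-|u^k_{i'}|$ exceeds $\Delta_k$ at $x_{t_i}$ and is below $-\Delta_k$ at $x_{t_{i'}}$. This is a contradiction. ∎

**Proof of Theorem 3.2.** Suppose that no event $\mathcal B_\alpha$ occurs. If the output solved level $1$, then Lemma D.3 would produce $m^K$ distinct $(K+1)$-clusters. This is impossible with $T=m^K-1$ queries.

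By (10) and Lemma D.2, the output therefore has error greater than $\sigma^2/8$ with probability at least $9/10$. By averaging, the same holds for some fixed instance.

Finally, $T\le d^K$ gives $\eta\ge d^{-O(K)}$. Hence
$$\sigma^2/8\ge\eta^{13\cdot2^K}\ge d^{-CK2^K}\ge\epsilon.\qquad∎$$

**Remark 3.** Fix an integer $p\ge2$, and take $R_k=\eta h_k^p$ and $\eta=1/(C_pd^{3p}T^2)$ instead. All derivatives of $\varphi$ up to order $p$ are then bounded by $1/4$. Lemmas D.1–D.3 are unchanged, and $\sigma\ge\eta^{O(p^K)}$. The same query bound therefore holds for $\epsilon\le d^{-C_p'Kp^K}$. For every fixed $p$, this is superpolynomial at $\epsilon=2^{-d}$.

## E Policy Parametrizations

**Proof of Proposition 3.4.** For the first part, fix a player with policy $x$. Let $u(s,a)$ be the probability that the player's own choices lead to the infoset $s$ and that the action $a$ is then drawn from the policy, rather than forced by exploration. Let $\operatorname{par}(s)$ be the parent sequence of $s$, and set $u(\varnothing)=0$. Then
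$$u(s,a)=\big(u(\operatorname{par}(s))+\iota(s)\big)\,x(a|s).$$
Here $\iota(s)$ is the probability that all of the player's actions leading to $s$ are forced and that the action at $s$ is not. It does not depend on $x$. It is at least $\gamma/n$, because exploration may select $\operatorname{par}(s)$ itself.

The map $x\mapsto u$ is a bijection onto the polytope
$$\Big\{u\ge0:\ \sum_au(s,a)=u(\operatorname{par}(s))+\iota(s)\ \text{ for all }s\Big\}.$$
Its inverse is $x(a|s)=u(s,a)/\sum_{a'}u(s,a')$. On this polytope, the partial derivatives of the inverse are at most $n/\gamma$ in absolute value.

Each $u(s,a)$ is a sum of at most $n$ multilinear monomials in $x$, with coefficients in $[0,1]$. So the Jacobian of $x\mapsto u$ is $\mathsf{poly}(n)$-Lipschitz. The player's sequence-form strategy equals $u$ plus a constant vector, so the payoff is affine in $u$. The rescaling in Section 2.1 now gives $\kappa=\mathsf{poly}(n)/\gamma$.

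For the second part, take the player's state–action occupancy measure as the hidden map. For each fixed opponent, its image is a polytope and the player's loss is convex on it. Kalogiannis et al. (2025, Lemma 2.1 and Claim 2.3) show that this map has a Lipschitz Jacobian and a Lipschitz inverse, with constants polynomial in the stated parameters. ∎
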